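# On the Rate of a Random Forest Algorithm When an Irrelevant Feature Has Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random forest of Gómez-Méndez and Joly assigns observations with missing entries by maximizing the CART criterion, and keeps at least $q_n$ observations in each leaf. We study its integrated squared risk in a model with two uniform features and Gaussian noise. The regression function is a $C^2$ function, with positive derivative, of the first feature, which is always observed. The second feature is irrelevant and missing completely at random. The trees use subsamples of size proportional to $n$, examine both features at each node, and are grown as far as $q_n\ge(\log n)^8$ allows. For every sufficiently small positive missing rate and any number of trees, the risk equals $(q_n/n)^{6/5}+1/q_n$ up to logarithmic factors. Up to such factors, the best rate is therefore $n^{-6/11}$, whereas deleting the incomplete rows gives $n^{-2/3}$. The rate $n^{-2/3}$ is recovered when the missing rate is close enough to one.

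## 1 Introduction

Random forests (Breiman, 2001) are often trained on incomplete data, because a tree can deal with a missing entry at the moment it makes a split. In the method known as MIA (Twala et al., 2008; see also Josse et al., 2019), the observations that lack the split variable go together to the better child. Gómez-Méndez and Joly (2020) optimize the destination of each such observation separately. They state that the resulting forest is consistent for additive models with entries missing completely at random (MCAR), provided that the minimum leaf size $q_n$ diverges. Their simulations, continued in Gómez-Méndez and Joly (2021), compare it with other methods, but no rate is given. A natural next step would be to show that the algorithm converges at least as fast as a forest that discards the incomplete rows.

For complete data, the consistency theorem of Scornet et al. (2015) has been followed by upper bounds on the risk (Chi et al., 2022; Mazumder and Wang, 2023; Klusowski and Tian, 2024). Lower bounds are harder, since the errors of different trees may cancel. Lin and Jeon (2006) bound the risk from below in terms of the leaf size when the splits ignore the responses. Chetverikov et al. (2026) allow response-dependent splits and prove inconsistency for one feature and fixed node size. Xu et al. (2026) show that, for honest CART in one dimension, a minimum leaf size cannot adapt to spatially varying smoothness. The preference of CART for cuts near the boundary is studied by Ishwaran (2015) and Cattaneo et al. (2022), and missing values are known to distort the choice of the split variable (Strobl et al., 2007). To our knowledge, no rate has been established for the forest with assignation.

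In this paper we show that the comparison with deletion fails by a power of $n$, and we find the exact power. One irrelevant feature with a small fixed missing rate changes the exponent from $2/3$ to $6/11$. The result concerns a smooth increasing signal in the other, fully observed feature. It holds for any number of trees, with proportional subsamples, both features as candidates, and trees grown as far as $q_n\ge(\log n)^8$ allows. The splits are the empirical greedy ones, with no honesty or balance condition. We also prove that the loss disappears for missing rates close to one.

Section 2 recalls the algorithm. Section 3 describes the mechanism and states the two theorems, which are proved in Sections 4 and 5.

## 2 Random Forests: Assigning the Missing Entries

The training set consists of $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X=(U,V)\in[0,1]^2$ and only $V$ can be missing. An observation is *complete* if $V$ is observed and *incomplete* otherwise. Each tree $m_n$ is built on a subsample of size $a_n$ and predicts the mean response of the leaf whose cell contains the query point. The forest $m_{M,n}$ is the average of $M$ independently randomized trees.

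**The CART criterion.** Suppose that a node $A$ with $N$ observations is divided into sets $S$ and $T$. The *gain* is the decrease in the sum of squares, that is, $N$ times the CART criterion:
$$
G=\frac{|S||T|}{N}(\bar Y_S-\bar Y_T)^2=\frac{N}{|S||T|}\Big(\sum_{i\in S}(Y_i-\bar Y_A)\Big)^2. \tag{1}
$$

**Splits with assignation.** A *vertical* split compares $U$ with a threshold. A *horizontal* split compares $V$ with a threshold for the complete observations, and assigns each incomplete observation to either child. As in Gómez-Méndez and Joly (2020), the threshold may lie anywhere in the cell, so a child need not contain a complete observation.

A split is *admissible* if $|S|,|T|\ge q_n$. Each node with more than `nodesize` observations receives an admissible split of largest gain among `mtry` candidate directions. Ties are broken by any measurable rule that uses only the subsample and independent randomness.

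**Windows.** Fix a horizontal threshold and the sizes of the children. By (1), an optimal assignation sends the largest incomplete responses to the child with the larger mean, as Gómez-Méndez and Joly observed. Hence each node is described by a cell $B\times J$ and an interval $W\subset\mathbb R$, its *window*. It contains the complete observations with $\mathbf X\in B\times J$ and the incomplete observations with $(U,Y)\in B\times W$.

## 3 Main Results

### 3.1 Description of the Mechanism

The following account is heuristic and is not used in the proofs.

In a cell of width $\ell$, a vertical split gains about $n\ell^3$. If the window has length $w$, a horizontal split can gain about $n\ell w^3$ by sending the extreme incomplete responses to a strip of negligible area. The competition between the two keeps $w\asymp\ell^{2/3}$.

This is harmless until the number $n\ell w$ of incomplete observations falls to $q_n$, which happens at $w\asymp(q_n/n)^{2/5}$. The strip must then be filled with complete observations to be admissible. It acquires a height of order $w$ and an error of order $w$, at a total cost of $w^3\asymp(q_n/n)^{6/5}$.

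A proof must overcome two obstacles. A well-chosen $q_n$ might match the number of extreme responses, so that no filling is needed. Also, strips of high and low responses might cancel in the forest.

### 3.2 Hypotheses and Main Theorems

**Hypothesis 1 (H1).** We have $Y=m(U)+\varepsilon$, where $\mathbf X$ is uniform on $[0,1]^2$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf X$, with $\sigma>0$. The function $m$ is $C^2$ on $[0,1]$ and $m'>0$.

**Hypothesis 2 (H2).** The feature $V$ is missing with a fixed probability $c\in[0,1)$, independently of $(\mathbf X,Y)$.

**Hypothesis 3 (H3).** Subsamples are drawn without replacement, with $a_n\ge\alpha n$ for a fixed $\alpha>0$. Moreover, $\mathtt{mtry}=2$, $\mathtt{nodesize}=2q_n-1$ and $(\log n)^8\le q_n\le a_n/2$. The number of trees is arbitrary.

Define the risk by
$$
R_n=\mathbb E\int_{[0,1]^2}\big(m_{M,n}(u,v)-m(u)\big)^2\,du\,dv .
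$$

**Theorem 1.** *Assume H1–H3. There is $c_0=c_0(m,\sigma)>0$ such that, for $0<c\le c_0$ and all large $n$,*
$$
(\log n)^{-20}\Big[\Big(\frac{q_n}{n}\Big)^{6/5}+\frac1{q_n}\Big]\le R_n\le(\log n)^{3}\Big[\Big(\frac{q_n}{n}\Big)^{6/5}+\frac1{q_n}\Big].
$$
*If also $n^{6/11}\log n\le q_n\le n/\log n$, then $R_n\asymp(q_n/n)^{6/5}$. The constants and the threshold on $n$ depend only on $m,\sigma,c,\alpha$. In particular, the smallest risk allowed by H3 is $n^{-6/11+o(1)}$.*

**Theorem 2.** *Assume H1–H3. There is $c_1=c_1(m,\sigma)<1$ such that, if $c=0$ or $c_1\le c<1$, then for all large $n$,*
$$
R_n\le(\log n)^4\Big[\Big(\frac{q_n}{n}\Big)^{2}+\frac1{q_n}\Big].
$$
*In particular, $q_n\asymp n^{2/3}$ gives $R_n\le n^{-2/3+o(1)}$.*

The case $c=0$ is a bound of a familiar kind, included for comparison. It applies to the forest trained on the complete rows, of which there are about $(1-c)n$. Thus, for $0<c\le c_0$, deleting the incomplete rows improves the exponent. So does erasing enough further entries of $V$ at random.

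The stopping rule in H3 is the one described by Gómez-Méndez and Joly, who split until no admissible split remains. Their theorem gives every feature a positive missing rate, whereas $U$ is always observed here, like two of the features in their simulations. Our lower bound concerns the integrated risk, and its first term comes from a thin region along the boundary of the square. We make no claim for $c_0<c<c_1$ or for parameters outside H3.

## 4 Proof of Theorem 1

Write $q=q_n$, $L=\log n$ and $\delta=n^{-1/50}$. The positive constants $\kappa,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $m,\sigma,c,\alpha$ unless stated otherwise. All $o(\cdot)$ terms are uniform over $q$ and over the nodes considered. Until Section 4.4 we assume $q\le n/L$. Put
$$
\nu=(1-c)a_n,\qquad \rho=\frac{c}{(1-c)\sigma\sqrt{2\pi}} .
$$
In one subsample, the complete observations have intensity $\nu$ in $(u,v)$. The incomplete ones have intensity $\nu\rho\, e^{-(y-m(u))^2/2\sigma^2}$ in $(u,y)$.

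For a node $(B,J,W)$, let $\ell=|B|$ and let $\theta=\theta_B$ be the average of $m$ over $B$. Write the endpoints of $W$ as $\theta-w_-$ and $\theta+w_+$, and set $w=\min\{1,\max(w_+,w_-)\}$. The node is *regular* if $\ell\ge n^{-0.3}$ and $|J|\ge1/2$. The critical scales are
$$
\bar q=\max(q,n^{0.52}),\qquad \ell_0=(\bar q/n)^{3/5},\qquad w_0=\ell_0^{2/3}.
$$
They satisfy $n\ell_0w_0=\bar q$, $\;n\ell_0^3=\bar qw_0^2\ge n^{0.1}$ and $n^{-0.288}\le\ell_0\le L^{-0.6}$.

Set $g_i=m(U_i)$ for a complete observation and $g_i=Y_i$ for an incomplete one. A leaf $F$ with $N_F$ observations has the value $\bar g_F+e_F$, where
$$
e_F=\frac1{N_F}\sum_{i\in F\text{ complete}}\varepsilon_i .
$$
We decompose the error of one tree as $m_n-m=e+b$, where $e$ equals $e_F$ on the cell of $F$. Theorem 1 rests on three propositions, in which H1–H3 hold and $0<c\le c_0$. Norms are those of $L^2([0,1]^2)$.

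**Proposition 1.** *We have $\mathbb E\|b\|^2\lesssim\ell_0^2$ and $\mathbb E\|e\|^2\lesssim L/q$.*

**Proposition 2.** *If $q\ge n^{0.52}$, then $R_n\gtrsim\ell_0^2$.*

**Proposition 3.** *If $\ell_0^2\le L^{-19}/q$, then $R_n\gtrsim L^{-18}/q$.*

### 4.1 Proof of Proposition 1

The three technical lemmas below do not require $c$ to be small.

**Technical Lemma 1.** *For one subsample, there is an event $\mathcal E$ of probability at least $1-n^{-10}$ on which the following hold for all intervals $B,J,W$.*

- **(E1)** *$\max_i|\varepsilon_i|\lesssim\sqrt L$.*
- **(E2)** *Take the complete observations in $B\times J$, or the incomplete ones in $B\times W$, and let $\mu$ be their expected number. Their number is $\mu+O(\sqrt{\mu L}+L)$. The sum of their responses is within $O(L\sqrt\mu+L^2)$ of its expectation.*
- **(E3)** *Over the $r$ complete observations in $B\times J$, we have $|\sum\varepsilon_i|\lesssim\sqrt{rL}$ and $|\sum(m(U_i)-\theta_B)|\lesssim|B|\sqrt{rL}$.*
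- **(E4)** *Suppose $r\ge3q$, order these observations by $V$, and let $\Sigma_j$ be the sum of the first $j$ responses. Then $\max_{q\le j\le2q}|\Sigma_j-jy|\gtrsim\sqrt{q/L}$ for every $y\in\mathbb R$.*

**Proof.** (E1) is a Gaussian tail bound. The counts in (E2) follow from Bernstein's inequality on a grid of mesh $n^{-2}$ and monotonicity. Integrating the counts by parts gives the sums of incomplete responses, after truncation by (E1). It also gives the second bound of (E3) when $r\ge L$, and that bound is trivial when $r<L$.

Now condition on the features and the missingness. Rectangles select at most $n^4$ nonempty sets, so a Gaussian union bound gives the first part of (E3). The sums of complete responses in (E2) follow.

For (E4), let $d=\lfloor q/(60L)\rfloor$. The range $[q,2q]$ holds $\lfloor30L\rfloor$ disjoint blocks of length $2d$. The corresponding differences $\Sigma_{j+2d}-2\Sigma_{j+d}+\Sigma_j$ are independent Gaussian variables of variance $2d\sigma^2$. Each has modulus below $\sigma\sqrt d/2$ with probability less than $1/3$. By a union bound, one of them exceeds this level in every rectangle. Second differences do not change when $jy$ is subtracted from $\Sigma_j$, which proves (E4). ∎

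From now on we work on $\mathcal E$. Since $|m_n|\le\max_i|Y_i|$ and $|e|\le\max_i|\varepsilon_i|$, its complement contributes negligibly to all the expectations below. Let $G_1$ and $G_2$ be the largest vertical and horizontal gains in a node, *without* the admissibility constraint.

**Technical Lemma 2.** *In a regular node, $G_1\asymp\nu\ell^3$. Every best vertical split has relative position $t\in[\kappa,1-\kappa]$ in $B$, and $t=1/2+O(\sqrt\ell+\delta)$. For $c\le1/2$, the constants in $G_1\asymp\nu\ell^3$ depend only on $m$ and $\sigma$.*

**Proof.** For fixed $(B,J,W)$, the intensity of $(U,Y)$ in the node is
$$
\nu\Big(|J|+\frac c{1-c}\mathbf 1_W(y)\Big)\varphi_\sigma(y-m(u)),\qquad u\in B,
$$
where $\varphi_\sigma$ is the noise density. At a given $u$, let $\nu\omega(u)$, $f(u)$ and $\chi(u)$ be its mass, mean and variance in $y$. Differentiation gives $f'=m'\chi/\sigma^2$.

The factor in parentheses lies between $1/2$ and $1/(1-c)$. Hence $\omega,\chi\asymp1$ and $\omega',f''=O(1)$, uniformly in $J$ and $W$. Replacing sizes and means in (1) by their population values gives
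$$
G^\star(t)\asymp\nu\ell^3\,\omega\chi^2\,t(1-t). \tag{2}
$$
The constants in (2) depend only on $m$, $\sigma$ and the factors by which $\omega$ and $\chi$ vary over $B$. More precisely, $G^\star(t)=\frac14\nu\ell^3\omega f'^2\,t(1-t)(1+O(\ell))$, with $\omega$ and $f'$ evaluated at the midpoint of $B$.

Let $\mu$ be the smaller expected child size. If $\mu\ge L^2$, then (E2) gives the sizes with relative error $O(\sqrt{L/\mu})$ and the means with error $O(L/\sqrt\mu)$. Otherwise both gains are $O(L^3)$ by (E1). In either case,
$$
\big|\sqrt{G(t)}-\sqrt{G^\star(t)}\big|\lesssim L^{3/2}=o\big(\delta^2\sqrt{n\ell^3}\big).
$$
Comparing a maximizer with $t=1/2$ proves the lemma. ∎

**Technical Lemma 3.** *Let $c>0$ and consider a regular node.*

*(a) If $\theta\in W$ and $w\ge n^{-0.3}$, then $G_2\ge\kappa\nu\rho\ell w^3$, with $\kappa=\kappa(m,\sigma)$.*

*(b) Suppose $G_2\ge G_1$. In a best horizontal split, let $T$ be a child with at least half of the complete observations and let $S$ be the other. Put $D=|\bar Y_S-\bar Y_T|$ and $\tau=(\bar Y_S+\bar Y_T)/2$. Then $\tau$ separates the incomplete responses of the two children, and*
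$$
|\tau-\theta|\ge(1-c)D/50,\qquad G_2\le3\nu\rho\ell D^3,\qquad D\gtrsim\ell^{2/3}, \tag{3}
$$
*with $\theta$ on the side of $T$. The child $S$ has $O(L/D^2)=o(|S|)$ complete observations, and its cell has height $O(L/(n\ell^{7/3}))$.*

*(c) If in addition $\theta\in W$, then $D\asymp w$ and $|S|\asymp n\ell w$. If also $w<1$ and $\bar Y_S>\bar Y_T$, then*
$$
\tau-\theta=w_+/3+O(w^2+\delta w). \tag{4}
$$

We call such a split a *peel*. It is *upper* if $\bar Y_S>\bar Y_T$ and *lower* otherwise. The cell of $S$ is its *strip*, and we divide the window at $\tau$.

**Proof.** (a) The window contains an interval of length $w$ with endpoint $\theta$. Each outer third of that interval holds at least $\kappa\nu\rho\ell w$ incomplete observations. One of these two groups has its mean at distance at least $w/6$ from $\bar Y_A$. Splitting off that group gives the bound.

(b) By symmetry, assume $\bar Y_S>\bar Y_T$. From $n\ell^3\lesssim G_2\le ND^2$ we get $D\gtrsim\ell$.

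We use the exchange argument of $k$-means (Hartigan and Wong, 1979). Take a block of $r<|T|$ observations of $T$ with mean $\bar y$. Moving it to $S$ changes the sum of squares by
$$
\frac{r|S|}{|S|+r}(\bar y-\bar Y_S)^2-\frac{r|T|}{|T|-r}(\bar y-\bar Y_T)^2 .
$$
If the result is again a horizontal split, this change is nonnegative. Then $|\bar y-\bar Y_T|\le\sqrt{1-r/|T|}\,|\bar y-\bar Y_S|$, which implies
$$
\tau-\bar y\ge \frac{rD}{8|T|}. \tag{5}
$$
Inequality (5) is trivial for $r=|T|$, and its mirror image holds for blocks of $S$.

We may move one incomplete observation, or all the complete observations of a child. The first choice shows that $\tau$ separates the incomplete responses. The complete block of $T$ has $r/|T|\ge(1-c)/5$ by (E2), and mean $\theta+o(\ell)$ by (E3). So (5) gives the first inequality of (3).

The complete block of $S$, if nonempty, has mean above $\tau$. By (E3), its size is $O(L/D^2)$. This is $o(|S|)$ because $|S|\ge G_2/D^2$.

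Next, $\sum_S(Y_i-\tau)=|S|D/2$. The complete block and each incomplete observation contribute nonnegatively to this sum. Hence at most $|S|/2$ incomplete responses exceed $\tau+D$, and at least $(1/2-o(1))|S|$ lie in $[\tau,\tau+D]$. By (E2), $|S|\le3\nu\rho\ell D$. Since $G_2\le|S|D^2$, the rest of (3) follows. The height bound then follows from (E2).

(c) Again take an upper peel. Since $S$ contains an incomplete observation, $w_+\ge\tau-\theta\gtrsim D$. In particular $w\gtrsim\ell^{2/3}$, so (a) and (3) give $D\gtrsim w$.

If $w<1$, we have already shown $D\lesssim w$. If $w=1$, the Gaussian tail above $\tau$ gives
$$
n\ell\lesssim G_2\le|S|D^2\lesssim(n\ell e^{-\kappa D^2}+L)D^2 .
$$
As $D\lesssim\sqrt L$, this forces $D\lesssim1$. Thus $D\asymp w$ and $|S|\asymp n\ell w$.

For $w<1$, the incomplete intensity on $B\times W$ is $\nu\rho(1+O(w^2))$. The incomplete observations form a fraction $O(w)$ of $T$. Therefore (E2) and (E3) give
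$$
\bar Y_S-\theta=\tfrac12(\tau-\theta+w_+)+O(w^3+\delta w),\qquad \bar Y_T-\theta=O(w^2+\delta w).
$$
Substituting in the definition of $\tau$ yields (4). ∎

We define the *trunk* recursively. It contains the root, both children of a vertical split of a trunk node, and the child $T$ of a peel of a trunk node. The *path* of $u$ is the sequence of trunk nodes with $u\in B$. Its *frontier node* is the first one with $\ell\le C_0\ell_0$, where $C_0$ is given by the next lemma.

**Lemma 1.** *There is $c_0(m,\sigma)>0$ such that, for $0<c\le c_0$ and a suitable constant $C_0$, the following hold. Every trunk split before the frontier is a best unconstrained split. There are $O(1)$ peels between consecutive vertical splits. Up to and including the frontier,*
$$
\operatorname{dist}(m(B),W^c)\ge\ell^{2/3},\qquad w\asymp\ell^{2/3},\qquad 1-|J|=o(w_0). \tag{6}
$$

**Proof.** The root satisfies (6). Consider a node that satisfies (6) and has $\ell>C_0\ell_0$, and take any best unconstrained split.

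If it is vertical, it is admissible by Technical Lemma 2, since $n\ell_0\gg q$. The inequality $G_2\le G_1$ gives $w\lesssim\ell^{2/3}$, with a constant that does not depend on the induction hypothesis. The children have width $\asymp\ell$, and $\theta$ moves by $O(\ell)$. So they satisfy (6).

If it is a peel, then $|S|\gtrsim n\ell^{5/3}\ge C_0^{5/3}\bar q$ and $|T|\gtrsim n\ell$. It is therefore admissible once $C_0$ is large. For $c\le1/2$, Technical Lemma 2 and (3) give
$$
|\tau-\theta|\ge\kappa(m,\sigma)\,\rho^{-1/3}\ell^{2/3}.
$$
Choose $c_0$ so that the coefficient of $\ell^{2/3}$ exceeds $1+\|m'\|_\infty$. The first part of (6) is then preserved, and $w$ cannot increase.

All the unconstrained maximizers are admissible, so the algorithm selects one of them. The node has $O(n\ell^{5/3})$ incomplete observations, and each peel removes $\gtrsim n\ell^{5/3}$. This bounds the number of consecutive peels. Finally, the heights of the strips along a path sum geometrically to $O(L/(n\ell_0^{7/3}))=o(w_0)$. ∎

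**Proof of Proposition 1.** By (E3), $|e|\lesssim\sqrt{L/q}$ everywhere.

In a trunk node before the frontier, (6) and (E1) give $|g_i-m(u)|\lesssim\sqrt L\,\ell^{2/3}$ for $u\in B$. Fix $u$ and sum over the strips cut from its path before the frontier. We obtain
$$
\int_{\text{strips}}|b|\,dv\lesssim\frac{L^{3/2}}{n\ell_0^{5/3}}=o(w_0^2),\qquad \int_{\text{strips}}b^2\,dv\lesssim\frac{L^2}{n\ell_0}=o(\ell_0^2). \tag{7}
$$

There are $\asymp1/\ell_0$ frontier nodes. Each such node $A$ has $\asymp n\ell_0$ complete observations and $O(n\ell_0w_0)$ incomplete ones. Summing over the leaves below it,
$$
\sum_FN_F(\bar g_F-\theta)^2\le\sum_{i\in A}(g_i-\theta)^2\lesssim n\ell_0^3+n\ell_0w_0^3\lesssim n\ell_0^3. \tag{8}
$$
By (E2), the cell of $F$ has area $O(N_F/n)$. Hence $\int_Ab^2\lesssim\ell_0^3$, and summing over $A$ completes the proof. ∎

### 4.2 Proof of Proposition 2

Here $\bar q=q$. Fix a small $\eta>0$, to be chosen later. Constants do not depend on $\eta$ unless it appears as a subscript.

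We continue each path until its first node with $\ell\le\eta\ell_0$. The trunk nodes with $\eta\ell_0<\ell\le C_0\ell_0$ are called *critical*. A horizontal split of a critical node is again called a peel, with $S$ its smaller child. In any trunk node, put
$$
\lambda=\frac q{\nu\rho\ell}\asymp\frac{w_0\ell_0}{\ell},\qquad K_\pm=\frac{w_\pm}{\lambda}.
$$
In a critical node, about $K_+q$ incomplete responses lie above $\theta$. Define
$$
k^\star(K)=\begin{cases}K,&K\le1,\\ 1,&1\le K\le3/2,\\ 2K/3,&K\ge3/2.\end{cases}
$$

**Lemma 2.** *Each path has $O_\eta(1)$ critical nodes. They and their trunk children satisfy $1-|J|=O_\eta(w_0)$ and $-o(w_0)\le w_\pm\le Cw_0$. In a critical node:*

*(a) An upper peel puts $(k^\star(K_+)+o(1))q$ incomplete and $((1-K_+)_++o(1))q$ complete observations in $S$. It replaces $K_+$ by $K_+-k^\star(K_+)+o(1)$. If $K_+\le1$, then $S$ is a leaf with value $\theta+\lambda K_+^2/2+o(w_0)$. Lower peels are symmetric.*

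*(b) A vertical split changes $w_\pm$ by $o(w_0)$ and replaces $K_\pm$ by $K_\pm/2+o(1)$. It occurs only if*
$$
w_\pm\lesssim(\ell/\ell_0)^{1/4}w_0. \tag{9}
$$

**Proof.** We argue by induction from the frontier, where (6) holds. A critical node has $O(q)$ incomplete observations, with responses within $O(w_0)$ of $\theta$. Hence
$$
|\bar Y_A-\theta|\lesssim qw_0/N+\sqrt{L/N}=o(w_0).
$$
By (1) and (E3), a horizontal split with $|S|=sq$ has gain $O(qw_0^2/s+L)$. The best vertical split is admissible and has gain $\gtrsim\eta^3qw_0^2$. So a selected peel has $s=O_\eta(1)$.

For bounded $s\ge1$, suppose that $S$ receives the $kq$ largest incomplete responses. Their intensity in $y$ is $(1+o(1))q/\lambda$, so (E2) and (E3) give
$$
\sum_S(Y_i-\bar Y_A)=q\lambda\Big(K_+k-\frac{k^2}2+o(1)\Big),\qquad G=q\lambda^2\Big(\frac{(K_+k-k^2/2)^2}{s}+o(1)\Big).
$$

Consider the maximization of $(Kk-k^2/2)_+^2/s$ over $k\ge0$ and $s\ge\max(k,1)$, for $K>0$. The best $s$ is $\max(k,1)$. On $k\le1$, the objective is largest at $\min(K,1)$. On $k\ge1$, it equals $k(K-k/2)_+^2$ and is largest at $\max(2K/3,1)$. Thus the unique maximizer is $k^\star(K)$, and the maximum is $\asymp\min(K^3,K^4)$.

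Since $k^\star(K_+)\le K_+$, this maximizer is realized up to $o(1)$ by an admissible split. The remaining places in $S$ are filled with complete observations from either end of $J$. At a selected upper peel, comparison with $G_1$ shows that $K_+\ge\kappa_\eta$. Compactness and uniqueness then force $(k,s)$ to be within $o(1)$ of the maximizer. This proves (a), with the new window ending at the smallest incomplete response removed.

The first assertion of (b) follows from Technical Lemma 2 and $\ell_0=o(w_0)$. Since $K_\pm\lesssim1$, a vertical split can win only if $q\lambda^2(K_\pm)_+^4\lesssim n\ell^3$. This is (9).

Finally, each peel requires the corresponding $K_\pm$ to be at least $\kappa_\eta$, and leaves at most $K_\pm/3+o(1)$. There are therefore $O_\eta(1)$ steps. Each strip has height $O_\eta(w_0)$, which closes the induction. ∎

The next lemma shows that no choice of $q$ prevents the filling of strips.

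**Lemma 3.** *There is $\kappa_0>0$ such that, for all sufficiently small $\eta$ and all large $n$, each tree on $\mathcal E$ has an interval $I$ of length at least $\kappa_0$ with the following property. The path of every $u\in I$ contains a critical upper peel with $\kappa_0\le K_+\le1-\kappa_0$, and its earlier critical upper peels have $K_+\ge1$.*

**Proof.** Suppose that $K_+\ge\kappa$ at a critical node. Then $w_+\gtrsim\kappa w_0$ and $\ell\gtrsim\kappa\ell_0$. Until the next upper peel, $w_+$ changes by $o(w_0)$. By (9), that peel does occur if $\eta$ is small. When it occurs, $\ell/\ell_0$ and $K_+$ are bounded below in terms of $\kappa$, independently of $\eta$.

At the frontier $K_+\asymp1$, and an upper peel with $K_+\ge3/2$ leaves $K_+\ge1/3$. So every path reaches a first critical upper peel with $K_+<3/2$. Call this peel *decisive*. It has $K_+\asymp1$ and $\ell\asymp\ell_0$. We show that its value of $K_+$ stays away from $1$ on an interval.

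Take a trunk node $A_*$ whose width $\ell_*$ is within a fixed factor of a small constant, chosen below. Between $A_*$ and the frontier, $\log K_+$ evolves as follows.

- A lower peel leaves it unchanged.
- An upper peel adds $-\log3+O(\ell^{2/3}+\delta)$, by (4).
- A vertical split adds $-\log2\pm\xi+O(\sqrt\ell+\delta)$, where $\xi\asymp\ell^{1/3}$ and the sign is positive for the left child. Indeed, $\theta$ moves by $\asymp\ell$ while $w_+\asymp\ell^{2/3}$.

From the frontier to the decisive peel, the three increments are $0$, $-\log3$ and $-\log2$, up to $o(1)$. A path has $O(L)$ steps, and its width after $i$ vertical splits below $A_*$ is $\asymp2^{-i}\ell_*$. Suppose that the decisive peel is preceded by $j$ vertical splits and $k$ upper peels, counted from $A_*$. At that peel,
$$
\log K_+=\log K_+(A_*)-j\log2-k\log3+\zeta+o(1), \tag{10}
$$
where
$$
\zeta=\sum_{i\ge0}\pm\xi_i+O(\ell_*^{1/2}),\qquad \xi_i\asymp(2^{-i}\ell_*)^{1/3}.
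$$
The sum runs over the vertical splits before the frontier, and the constants do not depend on $\ell_*$.

We always have $|\zeta|\lesssim\ell_*^{1/3}$. Fix a large integer $i_0$, and take $\ell_*$ small. Paths whose first $i_0$ turns are left then have $\zeta\ge\kappa\ell_*^{1/3}$. Paths whose first $i_0$ turns are right have $\zeta\le-\kappa\ell_*^{1/3}$.

Compare one path of each kind, with counts $(j,k)$ and $(j',k')$. Both decisive peels have $\ell\asymp\ell_0$ and $K_+\asymp1$. Hence $|j-j'|+|k-k'|\le C$, with $C$ independent of $\ell_*$. The number $(j-j')\log2+(k-k')\log3$ thus belongs to a fixed finite set, so it is zero or bounded away from zero. In both cases, for small $\ell_*$, (10) shows that the two values of $\log K_+$ differ by at least $\kappa\ell_*^{1/3}$.

With $\ell_*$ fixed in this way, there is $\kappa_1>0$ such that all paths of one of the two kinds have $|K_+-1|\ge\kappa_1$ at their decisive peel. These paths correspond to an interval $I$ of length $\asymp2^{-i_0}\ell_*$.

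If $K_+\le1-\kappa_1$, the decisive peel is the one we seek. Otherwise it leaves $K_+\in[\kappa_1/2,\,0.6]$, and by the first paragraph the next upper peel has the required property. ∎

By Lemma 2(a) and (E2), there is a constant $h>0$ such that the peel in Lemma 3 creates a leaf of height at least $hw_0$ on which $m_n-m\ge hw_0$.

**Proof of Proposition 2.** To rule out cancellation, we shift the noise slightly on a small set. We show that this attracts upper strips and repels lower ones. The change of measure is that of Chapman and Robbins (1951). Chetverikov et al. (2026) also use locally positive noise against cancellation, in their case by conditioning on finitely many responses.

*The change of measure.* Let $H=\lceil3/\kappa_0\rceil$ and $t\in[0,1/(2H)]$. For $0\le j<H$, let $I_j$ be the interval of length $3C_0\ell_0$ starting at $t+j/H$, and let $I_j'$ be its middle third. The interval $I$ of Lemma 3 always contains some $I_j$. If $u\in I_j'$, every critical node on its path has $B\subset I_j$. Put
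$$
Q=\bigcup_jI_j\times[0,hw_0],\qquad Q'=\bigcup_jI_j'\times[0,hw_0].
$$

Let $\mathbb P_\beta$ be the law of the data when the noise of each complete observation in $Q$ has mean $\beta/\sqrt q$. Since $n|Q|\lesssim q$,
$$
\mathbb E\Big[\Big(\frac{d\mathbb P_\beta}{d\mathbb P}\Big)^2\Big]=\Big(1+(1-c)|Q|\big(e^{\beta^2/(q\sigma^2)}-1\big)\Big)^n\le e^{C\beta^2}. \tag{11}
$$
Thus $\mathbb P_\beta(\mathcal E^c)=O_\beta(n^{-5})$, where $\mathcal E$ is still defined through $\varepsilon_i=Y_i-m(U_i)$. Lemmas 1–3 are deterministic consequences of $\mathcal E$ and remain available.

Let $\Xi\sqrt q$ be the largest modulus of a sum of centered noises over the complete subsample points of a rectangle contained in some $I_j\times[0,C_\eta w_0]$ or $I_j\times[1-C_\eta w_0,1]$. We take $C_\eta$ large enough to cover every critical strip above the $I_j'$, whichever end of $J$ it is placed at.

For $r$ fixed points in the plane with independent $\mathcal N(0,\sigma^2)$ weights, the expected maximum modulus of the sum over a rectangle is at most $C\sigma\sqrt r$. This is Dudley's bound for a VC class (Vershynin, 2018, Chapter 8). It gives $\mathbb E_\beta\Xi=O_\eta(1)$. Hence $\mathbb P_\beta(\Xi>\sqrt\beta)\le\eta$ when $\beta=\beta(\eta)$ is large.

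*The position of the strips.* Work on $\mathcal E\cap\{\Xi\le\sqrt\beta\}$ and fix $u\in I_j'$. Call a critical strip *thin* if its height is below $\eta'w_0$, and *thick* otherwise. We choose $\eta'=\eta'(\eta)\le\eta$ so that the thin strips of a path have total height at most $\eta w_0$.

Consider a thick strip cut from a node with $\inf J\le(h-\eta)w_0$. It contains $r\ge\kappa_\eta q$ complete observations, either the $r$ lowest in $V$ or the $r$ highest. At least $\kappa_\eta q$ of the lowest lie in $Q$, and none of the highest do. By (E3), the response sum of the lowest block exceeds that of the highest by at least
$$
\big(\kappa_\eta\beta-2\sqrt\beta-O_\eta(\ell_0\sqrt L)\big)\sqrt q .
$$
This is positive for large $\beta$ and $n$. Replacing one block by the other preserves the sizes of the children. By (1), the strip is therefore at the bottom of $J$ if the peel is upper, and at the top if it is lower.

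*The error of one tree.* Let $z(u)=\int_0^{hw_0}(m_n(u,v)-m(u))\,dv$. Recall that $|e|=o(w_0)$, and note that $|m_n-m|\lesssim w_0$ in the frontier node. The segment of integration is covered by four kinds of pieces.

- Strips cut before the frontier contribute $o(w_0^2)$, by (7).
- Thin strips and the interval $[(h-\eta)w_0,hw_0]$ contribute $O(\eta w_0^2)$.
- Thick strips that meet the rest of the segment are upper. Their incomplete responses exceed $\theta-o(w_0)$, so $m_n-m\ge-o(w_0)$ on them.
- In the last node of the path, $|m_n-m|\lesssim\eta^{1/4}w_0$ by (9).

Consequently $z(u)\ge-C\eta^{1/4}w_0^2$.

Now let $u\in I_j'\subset I$. Before the peel of Lemma 3, all upper critical strips are thin, and by induction all thick lower strips go to the top. Thus $\inf J\le2\eta w_0$ at that peel. Its leaf is at the bottom and covers $[2\eta w_0,hw_0]$. For small $\eta$, this gives $z(u)\ge h^2w_0^2/2$.

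On the rest of $\mathcal E$ we have $z(u)\ge-Cw_0^2$. Altogether,
$$
\mathbb E_\beta\int_{Q'}(m_n-m)\ge C_0\ell_0w_0^2\big(h^2/4-CH\eta^{1/4}\big)\gtrsim\ell_0w_0^2, \tag{12}
$$
where we fix $\eta$ small and then $\beta$ large.

*The error of the forest.* By linearity, (12) also holds for $m_{M,n}$. Since $|Q'|\asymp\ell_0w_0$, inequality (11) and two applications of Cauchy–Schwarz give
$$
\mathbb E\int_{Q'}(m_{M,n}-m)^2\gtrsim\frac{(\ell_0w_0^2)^2}{\ell_0w_0}=\ell_0w_0^3 .
$$
Varying $t$ produces $\gtrsim1/\ell_0$ disjoint sets $Q'$. Hence $R_n\gtrsim w_0^3=\ell_0^2$. ∎

### 4.3 Proof of Proposition 3

We bound from below the covariance between a tree and its noise, which measures optimism (Efron, 2004). We then transfer this bound to the integrated risk. Let $\Gamma(f)=\sum\varepsilon_if(\mathbf X_i)$, summed over the complete observations of the subsample.

By (E4) and (1), a node with at least $3q$ complete observations has an admissible split of gain $\gtrsim1/L$. It suffices to cut after the $j$-th complete observation and send all the incomplete ones to the other side.

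Suppose that the subtree of a frontier node has $k\ge1$ such nodes. They have $k+1$ children that are not of this kind. These children share $\asymp n\ell_0$ complete observations, so $k\gtrsim n\ell_0/q$. The gains in the subtree add up to $\sum_FN_F(\bar Y_F-\bar Y_A)^2$, which by (8) is at most $2\sum_FN_Fe_F^2+Cn\ell_0^3$. Summing over the frontier and using $\ell_0^2\le L^{-19}/q$, we obtain
$$
\Gamma(e)=\sum_FN_Fe_F^2\gtrsim\frac n{qL}. \tag{13}
$$

Let $\gamma=L^{-5}$, and let $d$ be the smallest integer with $2^{-d}\le\gamma^3q/(4n)$. Let $E_i$ denote averaging over the dyadic intervals of length $2^{-i}$, with $E_{-1}=0$. The operator
$$
\Pi=\sum_{i=0}^d(E_i-E_{i-1})\otimes E_{d-i}
$$
is the usual hyperbolic-cross Haar projection. It is orthogonal, and it fixes the indicator of every dyadic rectangle of area at least $2^{-d}$. Its rank is $O(L^{16}n/q)$, and its norm on $L^\infty$ is $O(L)$.

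For a rectangle $R$, each term of $\Gamma(\Pi\mathbf 1_R)$ has variance at most $\sigma^2|R|$, and is a Gaussian variable times a factor bounded by $O(L)$. We apply Bernstein's inequality on a grid of mesh $n^{-4}$, for which rounding is negligible. Together with (E2) and (E3), it gives
$$
|\Gamma(\mathbf 1_R)|+|\Gamma(\Pi\mathbf 1_R)|\lesssim\sqrt{n|R|L}+L^2 \tag{14}
$$
for all $R$, outside an event of probability $O(n^{-10})$.

Each leaf has fewer than $2q$ observations, so its cell has area $O(q/n)$. If this area is at least $\gamma q/n$, approximate the cell from inside on a dyadic grid whose mesh in each direction is between $\gamma/2$ and $\gamma$ times the corresponding side. The indicator of the approximation is fixed by $\Pi$. The remainder consists of four rectangles of area $O(\gamma q/n)$. Smaller cells are treated entirely as remainders.

There are at most $n/q$ leaves, and $q\ge L^8$. So (14) yields
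$$
|\Gamma(\Pi e)-\Gamma(e)|\lesssim\frac nq\sqrt{\frac Lq}\big(\sqrt{\gamma qL}+L^2\big)\lesssim\frac n{qL^{3/2}}. \tag{15}
$$

Define a random function $\psi$ by $\langle\psi,f\rangle=\sum\varepsilon_i\Pi f(\mathbf X_i)$, now summing over the complete observations of the *whole* sample. This function is common to all the trees, and $\mathbb E\|\psi\|^2\lesssim L^{16}n^2/q$.

Observations outside the subsample are independent of the tree. Hence (13) and (15) give $\mathbb E\langle\psi,e\rangle=\mathbb E\Gamma(\Pi e)\gtrsim n/(qL)$. By Proposition 1,
$$
|\mathbb E\langle\psi,b\rangle|\lesssim\ell_0L^8n/\sqrt q\le n/(qL^{3/2}).
$$
Averaging over the trees, we find $\mathbb E\langle\psi,m_{M,n}-m\rangle\gtrsim n/(qL)$. Cauchy–Schwarz now gives $R_n\gtrsim L^{-18}/q$. ∎

### 4.4 Proof of Theorem 1

Let $r_n=(q/n)^{6/5}+1/q$, and first assume $q\le n/L$. Jensen's inequality and Proposition 1 give $R_n\lesssim\ell_0^2+L/q$. Since $\ell_0^2\le r_n$, the upper bound follows.

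If $\ell_0^2\le L^{-19}/q$, Proposition 3 gives $R_n\gtrsim L^{-18}r_n$. Otherwise $q\ge n^{0.52}$ for large $n$, and Proposition 2 gives $R_n\gtrsim\ell_0^2\gtrsim L^{-19}r_n$. When $q\ge n^{6/11}L$, we have $L/q\le\ell_0^2$, so $R_n\asymp\ell_0^2=(q/n)^{6/5}$.

Now assume $q>n/L$. Then $R_n\lesssim L$, which is enough for the upper bound. By (E2), every leaf has width at least $\kappa q/n$. The probability that a given tree violates this is at most $n^{-10}$, so such trees contribute negligibly to the forest in mean square. The remaining trees are constant in $u$ on $[0,\kappa q/n]$ for every $v$. Since $m'\ge\kappa$, we get $R_n\gtrsim(q/n)^3\ge L^{-3}$, which is enough for the lower bound. ∎

## 5 Proof of Theorem 2

The bound $R_n\lesssim L$ settles the case $q>n/L$. We therefore assume $q\le n/L$ and work on $\mathcal E$. We use two lemmas.

**Lemma 4.** *In a node with $|J|\ge1/2$ and no incomplete observation, $|m_n-m|\lesssim q/n+\sqrt{L/q}$.*

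**Lemma 5.** *There is $c_1(m,\sigma)<1$ such that, for $c_1\le c<1$, two nodes of the kind in Lemma 4 cover the square except for an area $O(L/n)$.*

On the exceptional area, $(m_n-m)^2\lesssim L$ by (E1). When $c=0$, Lemma 4 applies to the root. In both cases Jensen's inequality gives $R_n\lesssim(q/n)^2+L/q$, which proves Theorem 2.

### 5.1 Proof of Lemma 4

Consider a node of the subtree with width $\ell$ and $N\ge2q$ observations. By (E3), each horizontal split has gain $O(L)$. The vertical split at the median is admissible and has $\sqrt G\ge\kappa\ell\sqrt N-C\sqrt L$. So a horizontal split is selected only if $\ell\lesssim\sqrt{L/q}$.

A leaf reached by vertical splits alone has width $O(q/n)$, by (E2). Thus every leaf has width $O(q/n+\sqrt{L/q})$, and (E3) concludes. ∎

### 5.2 Proof of Lemma 5

In this proof, constants depend only on $m$ and $\sigma$ unless $c$ appears as a subscript. We fix $c$ close to one, so that $\rho$ is large, and then let $n\to\infty$.

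Let $\theta_0=\int_0^1m$. Before the first vertical split, the trunk nodes have $B=[0,1]$. By Technical Lemma 3, they also have $\theta_0\in W$. When $w<1$, the quantities in Technical Lemma 2 satisfy $\omega\asymp1+\rho w$ and $\omega\chi\asymp1+\rho w^3$ for all $u$. Indeed, $\omega\chi$ is at most the unnormalized second moment about $\theta_0$. It is at least the sum of the unnormalized variances of the complete and incomplete components. Thus (2) becomes
$$
G^\star(t)\asymp\nu\ell^3\,t(1-t)\,\frac{(1+\rho w^3)^2}{1+\rho w}. \tag{16}
$$
This estimate also holds in narrower cells with the same window, if $w$ keeps its present value.

*Wide windows are peeled.* By (16), $G_1\le C\nu(\rho w^5+1/(\rho w))$, while $G_2\ge\kappa\nu\rho w^3$. So there is a constant $w_1\in(0,1)$ such that $G_2>G_1$ whenever $C\rho^{-1/2}\le w\le w_1$.

For $w\ge w_1$, consider the population gains divided by $a_n$, at $c=1$. Both children of a vertical split have positive response density throughout $W$. Reassigning each response to the nearer child mean strictly increases the gain, and the result is available as a horizontal split.

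The windows with $\theta_0\in\overline W$ and $w\ge w_1$ form a compact set, if infinite endpoints are allowed. The best vertical gain is continuous in $(c,W,|J|)$, and the best gain from thresholding the incomplete responses is lower semicontinuous. The strict inequality therefore persists, with a uniform margin, for $c$ close to one. By (E2), $G_2>G_1$ in this case too.

*The first vertical split has $w\asymp\rho^{-1/2}$.* At a peel, Technical Lemma 3(a) and (3) give $D\ge\kappa w$. The new window has endpoint $\tau$ and contains $\theta_0$, so $\bar Y_T$ lies within $o(1)$ of it. Its length is therefore at least $D/2-o(1)$. Hence a peel reduces $w$ by at most a constant factor.

When $w<1$, both child means are within $o(1)$ of $W$, so $D\le3w$. Then $G_1\le G_2\le81\nu\rho w^3$, and (16) gives $w\ge\kappa\rho^{-1/2}$.

Each of these peels removes at least $\kappa_cn$ observations. So they are admissible, and there are $O_c(1)$ of them. They are followed by a vertical split with $w\asymp\rho^{-1/2}$.

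*The next split removes every incomplete observation.* By (16), the vertical split has position in $[\kappa,1-\kappa]$. Each child therefore has $|\theta-\theta_0|\ge\kappa$, while its window lies within $C\rho^{-1/2}$ of $\theta_0$. In each child, (16) gives $G_1\le C\nu\rho^{-1/2}$. Separating the complete observations from the incomplete ones gains at least $\kappa\nu$.

For large $\rho$, the best split is thus a peel, and (3) gives $D\ge\kappa\rho^{-1/3}$. The mean $\bar Y_S$ is within $o(1)$ of $W$, and $|W|\le C\rho^{-1/2}<D/3$. Hence the whole window lies on the $S$ side of $\tau$. The peel is admissible, and $T$ contains no incomplete observation.

By Technical Lemma 3(b), the $O_c(1)$ strips removed so far have total area $O_{c,\alpha}(L/n)$. ∎
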